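# Almost Global Safe Stabilization of Time-Delay Systems by Time-Invariant Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the presence of obstacles, a continuous time-invariant feedback cannot in general drive every safe history of a time-delay system safely to the origin. We determine when this is possible for almost every history. The system is control-affine, its input set is closed and convex with nonempty interior, and its safe set is bounded and has a strict barrier of Razumikhin or Krasovskii type. We also impose a transversality condition, which holds whenever the input matrix has full column rank. In this setting, open-loop safe controllability and local feedback stabilizability are together equivalent to the following property. For every σ-finite Borel measure on the safe histories, some continuous time-invariant feedback, locally Lipschitz away from the origin, keeps all trajectories safe and stabilizes the origin with an open, dense basin of full measure. No compatibility between Lyapunov and barrier certificates is required, and the feedback uses only the state history of the plant. An example shows that the result fails without transversality.

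## 1. Introduction

Safe stabilization is usually approached by finding a control Lyapunov function (CLF) and a control barrier function (CBF) and then merging them [1, 2]. For time-delay systems, Lyapunov-based designs are developed in [3, 4] and barrier functionals in [5]. Ren, Jungers and Dimarogonas [6] give Razumikhin and Krasovskii versions of both certificates, derive closed-form stabilizers, and merge the certificates through a sliding surface functional under a transversality condition. Their work raises a basic question: which time-delay systems can be safely stabilized by a continuous feedback $u(x_t)$?

Merging is delicate even without delays. Conflicts between the certificates can create stable undesired equilibria and limit cycles [7, 8]. The converse theorems and universal formulas in [9, 10, 11] start from a stabilizing feedback or a compatibility condition, and bounded obstacles rule out strictly compatible pairs [9]. One response is to allow discontinuous feedback [12, 13]. The other is to keep continuity and give up a negligible set of initial conditions. Navigation functions achieve this for fully actuated systems [14], and density functions certify it for ordinary differential equations [15]. Neither tool applies directly to general time-delay systems. The density argument, for instance, needs a reference volume and an invertible flow, and the history space provides neither.

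The main contribution of this paper is a necessary and sufficient condition for almost global safe stabilization of time-delay systems (Theorem 5). Suppose that the safe set is bounded and has a strict barrier, that a transversality condition holds, and that the origin is locally stabilizable. If every interior history can be safely steered to the origin by any means, then a continuous time-invariant feedback does so for almost every history, with respect to any prescribed σ-finite Borel measure. All histories remain safe. The feedback is a locally Lipschitz modification of an arbitrary nominal controller that is strictly safe and locally stabilizing. We know of no earlier result of this kind for time-delay systems.

The second contribution is the construction behind this result. We show that a feedback without internal states can make two functionals of the history obey an autonomous chaotic equation *exactly*, whatever the plant is doing. The chaotic signal then tries out open-loop plans until one succeeds. The use of chaos to reach the domain of a local controller goes back to Ott, Grebogi and Yorke [16] and Vincent [17]. Here the chaos has to be created and stored in the plant's own history, must respect safety, and must start from arbitrary continuous initial data. We also show that without transversality a delay can erase the stored information and defeat every feedback in the class.

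Section 2 formulates the problem. Section 3 constructs the feedback, and Section 4 proves its reachability property. Section 5 establishes the main theorem. Section 6 gives two examples, and Section 7 concludes.

## 2. Problem Formulation

Fix $\Delta>0$. Let $X:=\mathcal C([-\Delta,0],\mathbb R^n)$ carry the supremum norm $\|\cdot\|$, and write $x_t(\theta):=x(t+\theta)$. We set $s^+:=\max\{s,0\}$ and denote by $\mathrm{sat}_a$ the projection onto $[-a,a]$. Consider
$$
\dot x(t)=f(x_t)+g(x_t)u,\qquad x_0=\xi,\qquad u\in\mathbb U. \tag{1}
$$
The functionals $f,g$ are locally Lipschitz and bounded on bounded sets. The set $\mathbb U\subseteq\mathbb R^m$ is closed and convex with nonempty interior. Inputs are measurable and locally bounded.

Safety is described by a locally Lipschitz functional $h:X\to\mathbb R$ with $h(0)>0$. We suppose that $h(x_t)$ is absolutely continuous along solutions, with
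$$
\tfrac{d}{dt}h(x_t)=L_fh(x_t)+L_gh(x_t)u,
$$
where $L_fh$ and $L_gh$ are locally Lipschitz. We also suppose that there is a compact set $\mathbb C\subset\mathbb R^n$ such that $h(\phi)\ge0$ implies $\phi(0)\in\mathbb C$. The set of safe histories and its active boundary are
$$
\mathbb S:=\{\phi\in\mathcal C([-\Delta,0],\mathbb C):h(\phi)\ge0\},\qquad \mathbb S_0:=\{\phi\in\mathbb S:h(\phi)=0\}.
$$
The Razumikhin case is $h(\phi)=h_{\mathsf r}(\phi(0))$ with $\mathbb C=\{h_{\mathsf r}\ge0\}$. In the Krasovskii case $h(\phi)=h_1(\phi(0))+h_2(\phi)$, and the derivative of $h_2$ is included in $L_fh$.

**Assumption 1.** There is a bounded subset of $\mathbb U$ that contains, for each $\phi\in\mathbb S_0$, an input $u$ with $L_fh(\phi)+L_gh(\phi)u>0$.

**Assumption 2.** There are a locally Lipschitz functional $H:X\to\mathbb R^{1\times n}$ and a constant row $G\ne0$ such that $H(\phi)g(\phi)=G$ on $\mathbb S$.

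Apart from the bound on $u$, Assumption 1 follows from either of the Z-type barrier conditions in [6, Definitions 6 and 12]. Assumption 2 holds if $g$ has rank $m$ on $\mathbb S$: take the first row of $(g^\top g+\mathrm{dist}(\phi,\mathbb S)I)^{-1}g^\top$. For $m=1$ it says only that $g\neq0$ on $\mathbb S$, and it then follows from the transversality condition in [6, Assumption 1].

**Definition 1.** System (1) is *safely controllable* if every $\xi\in\mathbb S$ with $h(\xi)>0$ admits an input such that $h(x_t)>0$ for all $t\ge0$ and $x(t)\to0$. It is *locally stabilizable* if the origin is asymptotically stable under some continuous $\mathbb U$-valued feedback that is defined near the origin and locally Lipschitz away from it.

**Definition 2.** A feedback $k:X\to\mathbb U$ is *admissible* if

1. it is bounded, continuous, and locally Lipschitz on $X\setminus\{0\}$;
2. $L_fh+L_gh\,k>0$ on $\mathbb S_0$;
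3. the origin of the closed loop is asymptotically stable.

Its *basin* is the set of $\xi\in\mathbb S$ whose solutions tend to zero.

Under an admissible feedback, $h(x_t)$ is strictly increasing near any time at which $x_t\in\mathbb S_0$. Hence all solutions starting in $\mathbb S$ are global, stay in $\mathbb S$, and satisfy $h(x_t)>0$ for $t>0$. They are unique, since stability gives uniqueness at the origin. On compact time intervals they therefore depend continuously on the initial history and on small perturbations of the right-hand side [18, Chapter 2]. In particular, the basin is open in $\mathbb S$, and convergence is uniform on its compact subsets.

## 3. History-based Feedback Design

Sections 3 and 4 concern a system $\dot x=f(x_t)+g(x_t)v$ that satisfies Assumption 2 and the following conditions. Section 5 reduces the general problem to this case.

* **(C1)** $\mathbb U$ is compact, $0\in\mathrm{Int}\,\mathbb U$, and $\mathbb S$ is forward invariant for every $\mathbb U$-valued input.
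* **(C2)** Every history in $\mathbb S$ can be steered into a given open set $\Omega\subset X$.

Let $M$ bound $|f+gv|$ on $\mathbb S\times\mathbb U$, and let $\mathbb K$ be the set of $M$-Lipschitz elements of $\mathbb S$. Then $\mathbb K$ is compact, and $x_t\in\mathbb K$ for $t\ge\Delta$.

### 3.1. A Finite Family of Plans

**Lemma 1.** *There are $\eta>0$ and finitely many step functions $\bar v:[0,T]\to\mathrm{Int}\,\mathbb U$, called plans, each with its own duration $T$, with the following property. Every $\phi\in\mathbb K$ has a plan such that $x_T\in\Omega$ whenever*
$$
x_0\in\mathbb K,\qquad \|x_0-\phi\|\le\eta,\qquad \int_0^T|v-\bar v|\,dt\le\eta .
$$

*Proof.* The history $x_T$ is continuous in $x_0$ and in $v\in L^1([0,T],\mathbb U)$. Step functions with values in $\mathrm{Int}\,\mathbb U$ are dense among these inputs. By (C2), each $\phi$ therefore has a plan with some tolerance $\eta_\phi>0$. Cover $\mathbb K$ by finitely many balls of radii $\eta_\phi/2$, and let $\eta$ be the smallest of these radii. ∎

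Let $\mathbb U_0$ be the convex hull of $0$ and the values of the plans. Fix $b\in\mathbb R^m$ with $Gb=1$. Take $\alpha>0$ such that $\mathbb U_0+[-2\alpha,2\alpha]b\subset\mathbb U$, and put $\mathbb U_1:=\mathbb U_0+[-\alpha,\alpha]b$.

The design constants are fixed in this order: $\alpha,\beta$ small, then $\varepsilon$ small, then $\delta$ small, then $\Lambda$ large, and finally $\lambda$ large. Constants in $O(\varepsilon)$ may depend on $\beta$, but not on $\delta,\Lambda,\lambda$.

### 3.2. Exact Realization of an Oscillator

The roughness of a history is measured by the nonnegative Lipschitz functional
$$
R(\phi):=\max_{-\Delta\le\theta\le\theta'\le0}e^{\lambda(\theta+\Delta)}\big(|\phi(\theta')-\phi(\theta)|-M(\theta'-\theta)\big).
$$
Consider $R(x_t)$ along a solution in $\mathbb S$. Pairs of nonnegative times contribute at most zero, and a pair $s<0<s'$ contributes no more than the pair $(s,0)$. Thus $R(x_t)$ depends only on $\xi$ and $t$, and not on the input. It vanishes for $t\ge\Delta$, and
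$$
R(x_t)\le e^{-\lambda(t-s)}R(x_s),\qquad 0\le s\le t. \tag{2}
$$

**Lemma 2.** *For each $\varepsilon\in(0,1)$ and all sufficiently small $\delta>0$, there are $R_0>0$ and locally Lipschitz maps*
$$
Q:X\to\mathcal C([-2\pi\delta,0],\mathbb R^2),\qquad \Psi:X\times\mathbb U_1\to\mathbb U,
$$
*all independent of $\lambda$, with the following property. Along any solution in $\mathbb S$, $Q(x_t)$ is the segment on $[t-2\pi\delta,t]$ of a single continuous curve $(q,p)$. On any time interval on which $R(x_t)\le4R_0$ and $v(t)=\Psi(x_t,V(t))$, this curve satisfies*
$$
\delta\dot q=p,\qquad \delta\dot p=-q-\varepsilon^2p+\varepsilon GV. \tag{3}
$$

*Proof.* For $0<\ell<\Delta/3$, define
$$
\hat x_s(\theta):=x\big(s+\max\{\theta,3\ell-\Delta\}\big),\qquad P(s):=\frac1\ell\int_{s-\ell}^sH(\hat x_{s'})\,ds',
$$
$$
y(s):=P(s)\big(\dot x(s)-f(\hat x_s)\big).
$$
The history $x_t$ determines $\hat x_s$ for $s\in[t-3\ell,t]$, and hence $P(s)$ for $s\in[t-2\ell,t]$.

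If $x_t\in\mathbb K$, these $\hat x_s$ are within $6M\ell$ of $x_t$ and belong to the compact set of $M$-Lipschitz $\mathbb C$-valued histories. Thus $|y|\le M'$ on $[t-2\ell,t]$, with $M'$ independent of $\ell$. Moreover, as $\ell\to0$,
$$
P(t)g(x_t)\to G,\qquad P(t)\big(f(x_t)-f(\hat x_t)\big)\to0, \tag{4}
$$
uniformly for $x_t\in\mathbb K$.

The solution of $K''+\varepsilon^2K'+K=0$ with $K(0)=0$ and $K'(0)=\varepsilon$ decays exponentially. Cutting it off smoothly at a late time gives a kernel, still denoted by $K$, which is supported in some $[0,W)$ and satisfies
$$
\frac{M'}{\varepsilon}\int_0^W|K''+\varepsilon^2K'+K|\,ds\le\frac\alpha8 .
$$
For $\delta\max\{W,2\pi\}\le\ell$, set
$$
(q,p,e)(t):=\int_0^W\Big(K,\;K',\;\tfrac1\varepsilon(K''+\varepsilon^2K'+K)\Big)(s)\;y(t-\delta s)\,ds .
$$
The function $P$ is continuously differentiable, with $\dot P(s)=(H(\hat x_s)-H(\hat x_{s-\ell}))/\ell$. Integration by parts therefore removes $\dot x$ from these integrals and defines them for every continuous $x$. It also shows that $e(t)$ and the segment $Q(x_t):=(q,p)|_{[t-2\pi\delta,t]}$ are locally Lipschitz functionals of $x_t$. For almost all $t\ge0$, differentiation gives
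$$
\delta\dot q=p,\qquad\delta\dot p=-q-\varepsilon^2p+\varepsilon(y+e).
$$

Now define
$$
\zeta:=\frac{GV-e-P\big(f(x_t)-f(\hat x_t)+g(x_t)V\big)}{\max\{Pg(x_t)b,\;1/2\}},\qquad \Psi(x_t,V):=V+\mathrm{sat}_\alpha(\zeta)\,b .
$$
If $Pgb>1/2$ and $|\zeta|<\alpha$, the input $\Psi$ yields $y+e=GV$, which is (3). By (4) and $|e|\le\alpha/8$, both strict inequalities hold on $\mathbb K\times\mathbb U_1$ when $\ell$ is small. By compactness, they hold for all histories in a neighborhood of $\mathbb K$.

Finally, $R$ is bounded below by its version with $\lambda=0$. By the Arzelà–Ascoli theorem, a sequence in $\mathbb S$ along which that version tends to zero has a subsequence converging to an element of $\mathbb K$. Hence the neighborhood contains $\{\phi\in\mathbb S:R(\phi)\le4R_0\}$ for some $R_0$ independent of $\lambda$. ∎

### 3.3. The Feedback Law

We choose $V$ so that the phase of (3) acts as a clock and its amplitude follows an expanding map.

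Let $\Lambda\ge5$ with $2\Lambda$ an odd integer. Divide $[-2,2]$ into $2\Lambda$ equal closed intervals, called *branches*. Let $Z$ be the continuous function with $Z(\pm2)=\pm1$ that maps each branch affinely onto $[-1,1]$. Its slopes are $\pm\Lambda$. Put $J(z):=Z(z)-z/2$ on $[-2,2]$ and $J:=0$ elsewhere, so that $|J|\le2$.

Fix a Lipschitz curve $\Gamma:\mathbb R\to\mathbb U_0$, independent of $\Lambda$, that vanishes outside $[-2,2]$ and takes each plan value on some nondegenerate subinterval of $[-\frac12,\frac12]$. For large $\Lambda$, each of these subintervals contains a branch.

Let $0<\beta<\pi/20$. We use the following Lipschitz cutoffs.

* $\psi_j(\vartheta):=\psi(\vartheta-j\beta)$, where $\psi\ge0$ is supported in $[0,\beta]$ and has integral one.
* $\chi:[0,2\pi]\to[0,1]$ is zero on $[0,9\beta]$, is one on $[10\beta,\pi]$, and satisfies $\chi(2\pi-\vartheta)=\chi(\vartheta)$.
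* $\omega:[0,\infty)\to[0,1]$ is one on $[0,2]$ and zero on $[3,\infty)$.

Given a segment of $(q,p)$ and a parameter $c=(c_0,c_1,c_2)\in\mathbb P:=[0,\frac14]^3$, write
$$
(q-\varepsilon^2c_0,\;p)=\rho(\cos\vartheta,-\sin\vartheta),\qquad z:=\varepsilon^{-2}\ln\rho .
$$
For $A\in\{J,\Gamma\}$ and $8\beta\le\vartheta(t)\le2\pi-9\beta$, define the *reading*
$$
\langle A\rangle:=\frac1\delta\int_{t-\delta(\vartheta(t)-5\beta)}^{t}\psi_6(\vartheta(s))\,A(z(s))\,ds .
$$
At other phases the readings are multiplied by zero below. Let $\pi_0$ be the projection onto $\mathbb U_0$, and set
$$
w:=-c_1\psi_1-c_2\psi_3-(\ln2)\,\mathrm{sat}_2(z)\,\psi_7+\langle J\rangle\psi_8,\qquad 
\sigma:=\frac{w}{\varepsilon^2w\cos\vartheta-\sin\vartheta},
$$
$$
\mathcal V(Q;c):=\omega(\rho)\Big[\min\{\rho,1\}\,\chi(\vartheta)\,\pi_0\langle\Gamma\rangle+\varepsilon(p+\rho\sigma)b\Big]+\varepsilon c_0b. \tag{5}
$$
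Here $\sigma:=0$ for $\vartheta\notin[\beta,9\beta]$, and the bracket is zero when $\rho=0$.

The function $w$ is bounded in terms of $\beta$ alone, and $\sin\vartheta\ge\sin\beta$ on its support. Hence $\mathcal V$ takes values in $\mathbb U_1$ for small $\varepsilon$. It is also globally Lipschitz in $(Q,c)$. Indeed, the integrands in the readings vanish near $\rho=0$, the function $\mathrm{sat}_2(z)$ is constant there, and every term depending on the current phase carries a factor $\rho$ or $\min\{\rho,1\}$.

The parameters are switched on once the history is regular enough for Lemma 2 to apply. Put
$$
\gamma_0:=\min\{1,(2-R/(2R_0))^+\},\qquad \gamma_1:=\min\{1,(2-R/R_0)^+\}.
$$
The feedback is
$$
v_c(\phi):=\Psi\Big(\phi,\;\mathcal V\big(Q(\phi);\,\gamma_0(\phi)c_0,\,\gamma_1(\phi)c_1,\,\gamma_1(\phi)c_2\big)\Big). \tag{6}
$$
It is $\mathbb U$-valued and locally Lipschitz in $(\phi,c)$.

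## 4. Reachability Analysis

We first describe the amplitude dynamics. When two values $a,a'$ of a scalar parameter are compared, $[z]$ denotes $|z(a)-z(a')|$, and $[a]:=|a-a'|$.

**Lemma 3.** *Let $\varepsilon$ be small and $\lambda$ large, and apply (6) from any $\xi\in\mathbb S$. For all but at most one $c_0$, one of the parameters $c_1,c_2$, denoted by $a$, has the following property for each fixed value of the other.*

*The range $[0,\frac14]$ of $a$ is a countable union of intervals $I$. On each $I$ there are consecutive times $t_0<t_1<\cdots$ at which $\vartheta=6\beta$, each Lipschitz in $a$, such that $z_j:=z(t_j)$ lies in $[-2,2]$ and*
$$
z_{j+1}=Z(z_j)-c_1-c_2,\qquad [a]\le[z_0]\le L_0[a] \tag{7}
$$
*for some $L_0$. On $[t_j,t_{j+1}]$, the readings equal $J(z_j)$ and $\Gamma(z_j)$, and*
$$
\rho=1+O(\varepsilon),\qquad\delta\dot\vartheta=1+O(\varepsilon).
$$

*Proof.* ***Part 1: starting the clock.*** Let $\tau_0\le\tau_1\le\tau_2$ be the first times at which $R(x_t)$ is at most $4R_0$, $2R_0$ and $R_0$, respectively. They do not depend on $c$. By (2), consecutive ones differ by at most $\nu:=(\ln2)/\lambda$.

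The solution is independent of $c$ up to $\tau_0$, and of $(c_1,c_2)$ up to $\tau_1$. From $\tau_0$ on, (3) holds. Since $\gamma_0(x_t)$ and $\gamma_1(x_t)$ are fixed functions of time, (3) is a closed delay equation for $(q,p)$, with a Lipschitz constant independent of $\xi$ and $\lambda$.

By Gronwall's inequality, $q(\tau_1)$ is Lipschitz in $c_0$ with a constant that tends to zero with $\nu$. For large $\lambda$, the function $c_0\mapsto q(\tau_1)-\varepsilon^2c_0$ is thus strictly decreasing. We exclude its only possible zero, so that $\rho(\tau_1)>0$.

For $t\ge\tau_1$, equations (3) and (5) give $\delta\dot p=-(q-\varepsilon^2c_0)+F$, where
$$
F=\omega\big[\varepsilon\min\{\rho,1\}\chi\,G\pi_0\langle\Gamma\rangle+\varepsilon^2\rho\sigma\big]-(1-\omega)\varepsilon^2p=O(\varepsilon)\rho .
$$
Consequently,
$$
\delta\dot\rho=-F\sin\vartheta,\qquad \delta\dot\vartheta=1-\frac F\rho\cos\vartheta,\qquad 
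\frac{dz}{d\vartheta}=-\frac{1}{\varepsilon^2}\,\frac{F\sin\vartheta}{\rho-F\cos\vartheta}. \tag{8}
$$
Thus $\rho$ stays positive and $\delta\dot\vartheta=1+O(\varepsilon)$. The successive passage times through $6\beta$, and the values of $z$ at these times, are therefore Lipschitz in $(c_1,c_2)$.

At least one of the arcs $[\beta,2\beta]$ and $[3\beta,4\beta]$ has circular distance at least $\beta/2$ from $\vartheta(\tau_1)$. Let $a$ be the parameter acting on that arc. If $\nu<\beta\delta/4$, the phase first reaches the arc after $\tau_2$. Until then the solution is independent of $a$, and from then on $\gamma_0=\gamma_1=1$. For now, let $t_j$ enumerate all later passages through $6\beta$.

***Part 2: the return map.*** In these turns, the window of each reading begins at the phase $5\beta+O(\varepsilon)\in(4\beta,6\beta)$. It therefore lies after $\tau_1$ and contains exactly one passage through the support of $\psi_6$.

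Suppose that $\rho\le2$ on $[t_j,t_{j+1}]$. Then $\omega=1$, and (8) reduces to $dz/d\vartheta=w$ wherever $\chi=0$. The turn proceeds as follows.

1. On $[6\beta,7\beta]$ we have $F=0$, so $z=z_j$ and $\delta\dot\vartheta=1$. The readings in this turn are therefore exactly $J(z_j)$ and $\Gamma(z_j)$.
2. On $[7\beta,8\beta]$, $z_j$ is mapped to $\Pi(z_j)$, where $\Pi$ is the time-one map of $z'=-(\ln2)\mathrm{sat}_2(z)$. This map is odd, equals $z/2$ on $[-2,2]$, and satisfies $1\le\Pi(z)\le z-1$ for $z\ge2$.
3. On $[8\beta,9\beta]$, the amount $J(z_j)$ is added.
4. On $[9\beta,2\pi-9\beta]$, the right-hand side of the last equation in (8) is odd about $\vartheta=\pi$. By uniqueness, $z$ has the same value at both ends.
5. On the supports of $\psi_1$ and $\psi_3$, the amounts $c_1$ and $c_2$ are subtracted.

Hence $z_{j+1}=\Pi(z_j)+J(z_j)-c_1-c_2$. The hypothesis $\rho\le2$ holds whenever $z_j\le2$. It follows that $[-2,2]$ is invariant, and that the recursion in (7) and the estimate $\rho=1+O(\varepsilon)$ hold there.

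If $z_j<-2$, then $z_j+\frac12\le z_{j+1}\le-1$.

If $z_j>2$, both readings vanish, and we claim that $\frac12\le z_{j+1}<z_j$. When $\rho\le2$ throughout the turn, this follows from the formula above. Otherwise $z>2$ throughout the turn, and $w\le0$. Then $F\sin\vartheta\ge0$, with strict inequality where $\psi_7>0$, which proves the claim. Since the return map is continuous, every sequence $z_j$ enters $[-2,2]$ after finitely many turns.

***Part 3: dependence on $a$.*** From the start of the selected arc until this entry, the readings have no effect. The last equation in (8) is then a scalar ordinary differential equation, and its right-hand side is nonincreasing in $a$. By comparison, the value of $z$ at each phase before entry is nonincreasing in $a$.

Split the range of $a$ successively according to whether $z_j<-2$, $|z_j|\le2$ or $z_j>2$, stopping at entry. This gives countably many intervals, each with a common entry index. Renumber that index as zero. Just before $t_0$ we have $\rho\le2$, so the selected arc subtracts exactly $a$. Hence $z_0+a$ is nonincreasing in $a$, and $[z_0]\ge[a]$. ∎

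The plant is driven by the signal that stores $z_j$, so its state is correlated with future inputs. The next proof overcomes this by making $z_j$ expand faster than the plant.

**Theorem 4.** *Under Assumption 2, (C1) and (C2), the design constants can be chosen so that, for every $\xi\in\mathbb S$, the solution under (6) enters $\Omega$ for Lebesgue-almost every $c\in\mathbb P$.*

*Proof.* The set of unsuccessful parameters is closed. By Fubini's theorem, it suffices to show that its section $E$ in each interval $I$ of Lemma 3 is null. We use the full $k$-intervals defined in the Appendix, and verify the hypothesis of Lemma A(c).

***Part 1: the plant state is almost constant on a $k$-interval.*** Take $a,a'$ in one $k$-interval, and let $D_j$ be the distance between the two histories at their respective times $t_j$. Choose $j_0$ such that $t_{j_0}\ge\Delta$ throughout $I$.

For $j\ge j_0$, the solution on $[t_j,t_{j+1}]$ lies in $\mathbb K$. It solves the closed-loop equation with $\gamma_0=\gamma_1=1$ and with the readings replaced by the constants $J(z_j)$ and $\Gamma(z_j)$. Regard these constants and $c$ as parameters. The resulting equation involves neither $\Lambda$ nor $\lambda$, and it is Lipschitz on the compact set $\mathbb K\times[-2,2]\times\mathbb U_0\times\mathbb P$.

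By (8), the duration of the turn is likewise Lipschitz in $z_j$ and these parameters. Also, $t\mapsto x_t$ is $M$-Lipschitz for $t\ge\Delta$. Now $\Gamma$ is independent of $\Lambda$, and
$$
J(z_j)=z_{j+1}-z_j/2+c_1+c_2,\qquad [a]\le[z_j]\le[z_{j+1}]\quad(j<k).
$$
Gronwall's inequality therefore gives a constant $L\ge1$, independent of $\Lambda,\lambda,\xi$ and $I$, such that
$$
D_{j+1}\le L\big(D_j+[z_{j+1}]\big),\qquad j_0\le j<k .
$$
By Lemma A(a), $[z_j]\le4(\Lambda-1)^{j-k}$. Thus
$$
D_{k-1}\le L^{k}D_{j_0}+4\sum_{i\ge1}\Big(\frac{L}{\Lambda-1}\Big)^i .
$$
Choose $\Lambda>L+1$ so that the last term is at most $\eta/2$. Lipschitz dependence over a fixed time gives $D_{j_0}\le C[a]\le8C\Lambda^{-k}$, with $C$ independent of $k$. Hence $D_{k-1}\le\eta$ for all large $k$.

***Part 2: a subinterval follows a successful plan.*** Consider a full $k$-interval with $k$ large. By Part 1 and Lemma 1, a single plan $\bar v$ on $[0,T]$ serves all the histories $x_{t_{k-1}}$ arising from this interval. Extend $\bar v$ by its last value. Let $N:=\lceil T_{\max}/(\pi\delta)\rceil$, where $T_{\max}$ is the largest duration of a plan.

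The curve $\Gamma$ takes each plan value on an entire branch inside $[-\frac12,\frac12]$. Applying Lemma A(b) $N$ times, we obtain a full $(k+N)$-interval on which
$$
\Gamma(z_{k-1+i})=\bar v(2\pi\delta i),\qquad i=1,\dots,N .
$$
Measure time from $t_{k-1}$. Turns $0,\dots,N$ cover $[0,T]$, and turn $0$ lasts at most $7\delta$. During turn $i\ge1$, the input is within $2\alpha|b|+O(\varepsilon)$ of $\bar v(2\pi\delta i)$, except on a phase interval of length $20\beta$. Every $t\le T$ in this turn satisfies $|t-2\pi\delta i|\le7\delta+O(\varepsilon)$.

Since the plans have finitely many jumps, it follows that
$$
\int_0^T|v(t_{k-1}+t)-\bar v(t)|\,dt\le C'(\alpha+\beta+\delta)+O(\varepsilon),
$$
where $C'$ depends only on the plans, $\mathbb U$ and $b$. With the constants chosen in the stated order, this is at most $\eta$. By Lemma 1, the subinterval is disjoint from $E$. Lemma A(c) now shows that $E$ is null. ∎

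## 5. Combination with the Nominal Controller

We return to system (1), without (C1) and (C2).

**Theorem 5.** *In the setting of Section 2, let Assumptions 1 and 2 hold. The following statements are equivalent.*

1. *System (1) is safely controllable and locally stabilizable.*
2. *There is a jointly continuous family of admissible feedbacks $k_c$, $c\in\mathbb P$, all equal on a common neighborhood of the origin, such that every $\xi\in\mathbb S$ belongs to the basin of $k_c$ for almost every $c$.*
3. *For every σ-finite Borel measure $\mu$ on $\mathbb S$, there is an admissible feedback whose basin is open and dense in $\mathbb S$ and has a $\mu$-null complement.*

*Suppose these statements hold. Let $k_{\mathsf n}$ be any admissible feedback and $\mathbb A_0$ any compact subset of its basin. Then the feedbacks in (2) and (3) can be chosen to differ from $k_{\mathsf n}$ by a locally Lipschitz term that vanishes near the origin and near all trajectories of $k_{\mathsf n}$ starting in $\mathbb A_0$.*

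*Proof.* **(3)⇒(1).** Take $\mu$ to be the point mass at $\xi$. The resulting feedback is a local stabilizer, and its input from $\xi$ satisfies Definition 1.

**(2)⇒(3).** Add to $\mu$ a finite measure with an atom at each point of a countable dense subset of $\mathbb S$. The set of pairs $(\xi,c)$ whose solutions converge is open, and hence measurable. By Fubini's theorem, for almost every $c$ the basin has full measure for the enlarged measure. In particular, it contains the dense subset.

**(1)⇒(2).** Assumption 1 and a locally Lipschitz partition of unity give a bounded $\mathbb U$-valued feedback that satisfies the strict inequality on $\mathbb S_0$. Blending it with the local stabilizer inside a small ball on which $h>0$ yields an admissible feedback.

Now let $k_{\mathsf n}$ be any admissible feedback, and call its solutions *nominal*. Let $\mathbb A$ consist of the origin and all histories on nominal solutions from $\mathbb A_0$. This set is compact, nominally invariant, and contained in the basin. Put $d(\phi):=\mathrm{dist}(\phi,\mathbb A)$. Sublevel sets of $d$ are taken within $\mathbb S$. Choose $d_1>0$ such that $\{d\le3d_1\}$ lies in the nominal basin.

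***Step 1: uniform steering.*** At time $\Delta$, all nominal solutions lie in one compact set of Lipschitz histories. At time $\Delta+1$, they therefore lie in a compact set on which $h>0$. By safe controllability and a finite covering, there are $h_0>0$ and finitely many bounded inputs such that every history in this set is steered into $\{d<3d_1\}$ by one of them, with $h\ge h_0$ along the way.

Replace $\mathbb U$ by a compact convex subset with nonempty interior that contains the values of these inputs and of $k_{\mathsf n}$. Let $D_{\mathbb U}$ be its diameter.

***Step 2: a capture region.*** By stability and continuous dependence, there is $d_2<d_1$ such that nominal solutions from $\{d\le d_2\}$ stay in $\{d\le d_1\}$. Consider solutions in $\mathbb S$ whose $\mathbb U$-valued input satisfies
$$
|u(t)-k_{\mathsf n}(x_t)|\le r_0D_{\mathbb U}\quad\text{whenever } d(x_t)\le2d_1. \tag{9}
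$$
For small $d_3<d_2$ and small $r_0>0$, those that start in $\{d\le d_3\}$ remain in $\{d\le d_2\}$ up to time $\Delta$. At that time they lie in a fixed compact subset of $\{d\le d_2\}$. We may assume that $h>0$ on the ball of radius $d_3$ about the origin.

Let $\mathbb B$ be an open ball about the origin from which nominal solutions converge without leaving the ball of radius $d_3/2$. Nominal solutions from the compact subset converge uniformly. After decreasing $r_0$, continuous dependence shows that every solution from $\{d\le d_3\}$ that satisfies (9) reaches $\mathbb B$.

***Step 3: an invertible safety filter.*** Let $\tilde k:X\to\mathbb U$ be locally Lipschitz and equal to $k_{\mathsf n}$ outside the ball of radius $d_3/2$. Define
$$
r:=\min\Big\{1,\;\;\frac{|h|}{h_0}+\mathrm{dist}(\cdot,\mathbb S)+\frac{(L_fh+L_gh\,\tilde k)^+}{1+2D_{\mathbb U}|L_gh|},\;\;r_0+\frac{(d-2d_1)^+}{d_1}\Big\}.
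$$
This functional is locally Lipschitz and positive on $X$. The substitution $u=\tilde k+r(v-\tilde k)$, $v\in\mathbb U$, gives an auxiliary system with input matrix $rg$. It satisfies Assumption 2 with $H/r$ in place of $H$.

On $\mathbb S_0$, every $v\in\mathbb U$ gives
$$
L_fh+L_gh\,u\ge\tfrac12\big(L_fh+L_gh\,\tilde k\big)>0. \tag{10}
$$
Thus (C1) holds after a translation of $v$.

Condition (C2) holds with $\Omega:=\{\phi\in X:d(\phi)<d_3\}$. To see this, apply $v=\tilde k$ until time $\Delta+1$. Then apply an input from Step 1 until $d\le3d_1$, noting that $r=1$ on this stretch. Finally, return to $v=\tilde k$. The procedure is stopped as soon as $\Omega$ is reached.

***Step 4: the controller.*** Let $v_c$ be the feedback given by Theorem 4 for the auxiliary system, and set
$$
k_c:=k_{\mathsf n}+r\,\min\{1,(2d/d_3-1)^+\}\,(v_c-\tilde k). \tag{11}
$$
The added term is locally Lipschitz in $(\phi,c)$ and vanishes where $d\le d_3/2$. Elsewhere $\tilde k=k_{\mathsf n}$, so $k_c$ is $\mathbb U$-valued. Inequality (10) is preserved when $r$ is reduced. Hence $k_c$ is admissible.

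Until it reaches $\{d\le d_3\}$, the solution under (11) coincides with that of the auxiliary closed loop. By Theorem 4, it reaches this set for almost every $c$. It satisfies (9), so it subsequently enters $\mathbb B$. From there it is a nominal solution and tends to zero. This proves (2) and the final assertion. ∎

**Remark 1.** The measure $\mu$ affects only the choice of the three numbers $c$, and almost every choice serves countably many measures at once. Examples are Lebesgue measure on the constant histories and Gaussian measures restricted to $\mathbb S$. Once $c$ is fixed, the controller is deterministic. It is locally Lipschitz everywhere if the nominal controller is. □

## 6. Examples

### 6.1. Obstacles

The exceptional set in Theorem 5 cannot be removed. The reason is the classical topological obstruction to global stabilization (see, e.g., [14]), which persists for feedback with delays.

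Consider the Razumikhin case, and suppose that an admissible feedback has basin $\mathbb S$. The solutions from constant histories then define a homotopy within $\mathbb C$ from the identity to a map into a small ball about the origin. Hence $\mathbb C$ is contractible.

For instance, take $\dot x=f(x_t)+u$ in a compact connected planar region with at least one hole. Let $h_{\mathsf r}$ be smooth, with zero as a regular value, and let $\mathbb U$ be a ball about zero of radius larger than $\sup_{\mathbb S}|f|$. Every path in the interior can be followed slowly, and $u=-f(\phi)-\phi(0)$ is a local stabilizer. Theorem 5 applies, although no admissible feedback has basin $\mathbb S$.

### 6.2. Loss of Transversality

**Proposition 6.** *There is a safely controllable and locally stabilizable system (1), with $n=3$ and $m=1$, that satisfies Assumption 1 and for which no admissible feedback has a dense basin.*

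*Proof.* Let $\Delta=1$, $\mathbb U=[-1,1]$ and $h_{\mathsf r}(x)=400-|x|^2$. Write
$$
x=\big(\varrho\cos(2\pi s/5),\;\varrho\sin(2\pi s/5),\;w\big),\qquad s\in\mathbb R/5\mathbb Z .
$$
Let $B(s)$ be the triangular pulse of height $2$ supported in $[0,1]$. Let $\kappa(\varrho)\in[0,1]$ be Lipschitz, zero for $\varrho\le\frac12$, and one for $\varrho\ge1$. The system is
$$
\begin{aligned}
\dot s&=1,\\
\dot\varrho&=-\min\{\varrho,\mathrm{dist}(\varrho,[1,4])\}-\tfrac{\kappa}{10}\big[(w-\tfrac12)^+(3-\varrho)^++(-w-\tfrac12)^+(\varrho-2)^+\big],\\
\dot w&=\kappa\big[B(s)u-B(s-3)w(t-1)\big]-(1-\kappa)w-50(w-\mathrm{sat}_2w).
\end{aligned}
$$
Near the origin it is linear and exponentially stable.

***Safety.*** Suppose that $|x|=20$. The bracket in $\dot w$ has modulus at most $42$. If $|w|\ge3$, then $w\dot w<0$ and $\dot\varrho\le0$. Otherwise $\varrho\ge19$, and $\varrho\dot\varrho+w\dot w\le-285+126<0$. The strict barrier inequality thus holds for every input.

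***Controllability.*** Apply $u=1$ and $u=-1$ in alternate turns. The radius decreases to a limit. If this limit is below $1$, it is zero, and $x(t)\to0$.

Otherwise $\kappa\equiv1$. In the first complete turn, $w$ is within $18e^{-50}$ of a constant $w_*\in[-2,2]$ for $s\in[2,3]$. Comparison with $w_*\big(1-\int_0^{s-3}B\big)$ on $[3,4]$ shows that this turn ends with $|w|\le1$. From then on $|w|\le2$, and the delayed term resets $w$ to zero exactly in every turn. Eventually $w$ equals $1$ and $-1$ alternately for $s\in[1,3]$. Since $(3-\varrho)^++(\varrho-2)^+\ge1$, this contradicts the convergence of $\varrho$.

***Failure of feedback.*** Fix an admissible feedback. For $y\in[\frac32,4]$, let $\xi_y$ be the history with $\varrho\equiv y$, $w\equiv0$ and $s(\theta)=\theta$. During the first turn $|\dot\varrho|\le\frac1{10}$, so $\varrho\ge1$. The variable $w$ has total variation at most one on $[0,1]$, is constant on $[1,3]$, and returns monotonically to zero on $[3,4]$. It therefore cannot attain both $\frac12$ and $-\frac12$.

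With extrema taken over this turn, the sets
$$
\{y\in[\tfrac32,3]:\max w\ge\tfrac12\},\qquad\{y\in[2,4]:\min w\le-\tfrac12\}
$$
are closed, disjoint, proper subsets of $[\frac32,4]$. By connectedness, their union misses an open interval $Y$. For $y\in Y$, the radius stays constant and $x_5=\xi_y$, so the solution is periodic.

Finally, take any history in $\mathbb S$ with $\varrho(0)\in Y$, $s(0)\in(1,2)$ and $|w(0)|<\frac12$. Its solution reaches $\xi_{\varrho(0)}$ at the end of the current turn, whatever the input. These histories form a nonempty open set outside the basin. ∎

## 7. Conclusion

For bounded safe sets with a strict barrier, and under transversality, safe controllability and local stabilizability characterize almost global safe stabilization with respect to every σ-finite Borel measure. In this setting, undesired equilibria or cycles that attract open sets of histories can always be removed by a locally Lipschitz change of the controller. Without transversality, they can be unavoidable.

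The result is an existence theorem. The construction uses the exact model and gives no useful bound on the time spent outside the nominal basin. Efficient designs, model uncertainty and unbounded safe sets remain to be studied.

## Appendix. Technical Lemma

Let $z_j:I\to[-2,2]$ satisfy (7), where $a\in I$ is one of $c_1,c_2$ and the other is fixed. A subinterval $I'\subseteq I$ is a *$k$-interval* if each of $z_0,\dots,z_{k-1}$ maps it into a single branch. It is *full* if, in addition, $z_k(I')\supseteq[-\frac12,\frac12]$. The counting argument below is a standard one for piecewise expanding maps; compare [19].

**Lemma A.**

*(a) On a $k$-interval, $[z_{j+1}]\ge(\Lambda-1)[z_j]$ for $j<k$, and*
$$
\tfrac12\Lambda^k[a]\le[z_k]\le(L_0+1)\Lambda^k[a].
$$

*(b) If $I'$ is a $k$-interval and $z_k(I')$ contains a branch, the preimage of that branch in $I'$ is a full $(k+1)$-interval.*

*(c) Let $E\subseteq I$ be measurable and let $N$ be fixed. Suppose that, for all large $k$, every full $k$-interval contains a full $(k+N)$-interval disjoint from $E$. Then $E$ is null.*

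*Proof.* (a) On a $k$-interval, $z_{j+1}=\pm\Lambda z_j-a+\text{const}$ for $j<k$. The first inequality follows by induction from $[z_0]\ge[a]$. Iteration gives
$$
z_k=\pm\Lambda^k(z_0+\theta a)+\text{const},\qquad|\theta|\le(\Lambda-1)^{-1}\le\tfrac12,
$$
which yields the other two inequalities. In particular, $z_k$ is strictly monotone on the interval.

(b) By monotonicity, the preimage is a $(k+1)$-interval. Since $0\le c_1+c_2\le\frac12$, the value of $z_{k+1}$ is at most $-1$ at one endpoint and at least $\frac12$ at the other.

(c) Subdividing successively, cover $I$ by $n_k$ nonoverlapping $k$-intervals. An interval whose $z_k$-image has length $l$ is divided into at most $2+\Lambda l/2$ parts at the next step. By (a), the sum of these lengths is at most $(L_0+1)\Lambda^k|I|$. Hence $n_{k+1}\le2n_k+C\Lambda^k$, and so $n_k\le C'\Lambda^k$.

For $s>0$, the intervals of the $k$-th cover that are shorter than $s\Lambda^{-k}$ have total length at most $C's$. The points that lie in such intervals for all large $k$ therefore have measure at most $C's$. Letting $s\to0$, we find that almost every $a$ has the following property: for some $s>0$ and infinitely many $k$, it lies in a $k$-interval $I_k$ with
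$$
s\Lambda^{-k}\le|I_k|\le8\Lambda^{-k}.
$$

The image $z_k(I_k)$ has length at least $s/2$. If it contains no branch, it is covered by two branches. By (a), one of the resulting $(k+1)$-intervals then has an image at least $(\Lambda-1)/2\ge2$ times as long. All images have length at most $4$. By (b), $I_k$ thus contains a full $(k+j)$-interval, with $j$ bounded in terms of $s$ alone.

For large $k$, the hypothesis now gives a subinterval of $I_k$ that is disjoint from $E$ and has length at least $\Lambda^{-(k+j+N)}/(L_0+1)$. Its proportion in $I_k$ is bounded below independently of $k$. Hence $a$ is not a density point of $E$, and the Lebesgue density theorem shows that $E$ is null. ∎
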